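# Sharp selection thresholds and index rates for functional data with locally vanishing score variances

Claude

*Autonomous unpublished manuscript*

**Summary:** In the functional regression model of Zhang et al. (2023), each score variance depends on a single index of the covariates, and an individual lacks an eigenfunction when its variance is zero. The existing oracle property requires every nonzero variance to exceed the order $n^{-r/(2r+2)}$, where $n$ is the number of curves and $r>1$ the smoothness. We construct an estimator that, with probability tending to one, selects no absent eigenfunction and selects all those with variance above a multiple of $\{\log n/(nm^2)\}^{r/(2r+1)}$, where $m$ is the number of measurements per curve. No minimum signal is assumed. The result concerns individuals with interior covariate values. It requires bounded design densities, separated average variances, fourth moments, and $m$ growing no faster than a specified power of $n$. Suppose further that the covariates are continuous, the number of components is bounded, eighth moments exist, and a variance leaves zero at order $r$. Then, in a smaller range of $m$, its index has an asymptotically normal estimator with rate $(nm^{1/r})^{-1/2}$. Lower bounds show that both orders are optimal.

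**Key words:** Functional principal component analysis (FPCA); Individual-specific eigenfunctions; Local sparsity; Minimax rate; Oracle property; Single-index model.

## 1. Introduction

Curves from different individuals often differ in their patterns of variation as well as in their means. Cardot (2007) and Jiang and Wang (2010) let the whole covariance depend on covariates, while Jiang et al. (2022) kept the eigenfunctions common and derived uniform rates for covariate-specific eigenvalues. Zhang et al. (2023) gave each eigenvalue a single-index form and allowed it to vanish, so that individuals have their own sets of eigenfunctions. They named the model FRIS.

Their main result, Theorem 3, concerns a penalized quasi-likelihood estimator with $K_n$ components and $n^v$ spline functions. It states that this estimator coincides with an oracle that knows which variances vanish, has root-$n$ normal index estimates, and converges at the rate
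$$\delta_n=n^{-(1-2v)/2}+\sqrt{K_n}\,n^{-(1-v)/2}+\sqrt{K_n}\,n^{-vr}.$$
The theorem assumes that all nonzero variances in the sample are much larger than $\delta_n$.

However, $\delta_n\ge n^{-r/(2r+2)}$ for every $v$, because it includes the error of the bivariate mean. It also does not decrease with the number $m$ of measurements per curve. Moreover, if a smooth variance reaches zero inside the range of a continuous index, as in their simulations, some individuals have very small positive variances and the assumption fails. Recent minimax theory for FPCA (Bourarach et al., 2026; Yan and Yao, 2026) determines the effect of $m$ on eigenfunction estimation, but has no covariates and no individual-level selection.

We sharpen the oracle property in four respects, under the conditions of Section 3. First, all score variances are estimated uniformly at the rate $(\log n/n)^{r/(2r+1)}$, with no factor $\sqrt{K_n}$, and faster where they are small and $m$ is large. Second, selection is guaranteed without a minimum signal, and the detectable variance falls from $\delta_n$ to $\{\log n/(nm^2)\}^{r/(2r+1)}$. For $r=2$, ignoring logarithms, $n^{-1/3}$ becomes $n^{-2/5}m^{-4/5}$. Third, the edge of a zero region allows normal inference on the index at a rate faster than root-$n$ when $m\to\infty$. Finally, none of these orders can be improved. We use a new estimator, and we state design, eigengap and moment conditions that are not among those listed by Zhang et al. (2023).

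The construction draws on several known ideas. Products of distinct measurements remove the noise bias (Yao et al., 2005), and a pooled covariance supplies the eigenfunctions (Jiang et al., 2022). A preliminary eigenfunction affects a variance only to second order, as in Chang and Hu (2026). We also use multiscale residual fitting (Nemirovski, 2000; Davies and Kovac, 2001), truncation for heavy tails (Catoni, 2012) and differencing (Yatchew, 1997). Patschkowski and Rohde (2016) obtained faster rates where a density is small and applied them to support recovery. The closest single-index result is the pointwise oracle inequality of Lepski and Serdyukova (2014). It adapts to smoothness, which ours does not, but treats two covariates and light-tailed errors independent of the design.

Section 2 describes the estimator, Section 3 states its properties, and Section 4 discusses limitations. All proofs are in the Supporting Information that follows the references.

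## 2. Model and Estimation Procedure

### 2.1 *Model*

Let $(X_i,Z_i)$, $i\le n$, be i.i.d., with $X_i\in\mathbb R^p$ and $p$ fixed. We observe $X_i$ and $(t_{ij},Y_{ij})$, $j\le m$, where $m\ge2$ and
$$Y_{ij}=Z_i(t_{ij})+\epsilon_{ij},\qquad Z_i(t)=\mu(t,X_i'\beta)+Z_i^c(t),\qquad Z_i^c=\sum_{k=1}^{K_n}\xi_{ik}\phi_k. \tag{1}$$
The $\phi_k$ are orthonormal in $L^2[0,1]$. Given $X_i$, the scores are centered and uncorrelated, with
$$\operatorname{var}(\xi_{ik}\mid X_i)=g_k(X_i),\qquad g_k(x)=\rho_k(x'\alpha_k),\qquad \|\alpha_k\|=\|\beta\|=1 .$$
The times are i.i.d. with unknown density $f$, and the errors are i.i.d. with mean zero and variance $\sigma^2$. Times, errors and $(X_i,Z_i)$ are mutually independent. If subjects have independent random numbers $n_i\ge m$ of measurements, we use the first $m$.

The first $d\ge1$ covariates are continuous and any others are discrete. Let $B(x,h)$ be the closed ball of radius $h$ about $x$ in the continuous coordinates, with the others held fixed. Put $\|g\|_{x,h}=\sup_{B(x,h)}|g|$. Fix a nonempty compact set $\mathcal X_0$ of covariate values and $r_0\in(0,1]$, and let $\mathcal X_1=\bigcup_{x\in\mathcal X_0}B(x,r_0)$. The set to be selected is
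$$\mathcal O=\{(i,k):X_i\in\mathcal X_0,\ g_k(X_i)>0\}.$$

For $r>1$ let $l=\lceil r\rceil-1$. The Hölder norm $\|G\|_r$ is the maximum of $\|G^{(j)}\|_\infty$, $j\le l$, and the $(r-l)$-Hölder constant of $G^{(l)}$. With $\nu=\log n/n$, define
$$h_n=(\nu/m^2)^{1/(2r+1)},\qquad \bar h_n=\nu^{1/(2r+1)},\qquad \lambda_n=h_n^r,$$
$$e_n=\nu^{r/(2r+1)}+(\nu/m^2)^{r/(2r+2)},\qquad \eta_n=\kappa_n^2e_n^2 .$$
The numbers $r$ and $K_n$, and the bounds $U$, $M\ge2$ and $\kappa_n$ of Section 3, are treated as known.

### 2.2 *Estimation*

One regression method serves for both the mean and the variances. Let
$$\mathcal G=\{x\mapsto G(x'a):\|a\|=1,\ \|G\|_r\le M^3\},$$
with links $G$ defined on $[-U,U]$. Write $[W]_\zeta$ for $W$ truncated to $[-\zeta,\zeta]$. Given pairs $(X_i,W_i)$, a set $\mathcal S$, a noise level $s$ and a bias level $\eta$, put
$$\mathcal D(g)=\sup_{R,q,\zeta}\frac{\big|\sum_{X_i\in R\cap\mathcal S}q(X_i)\{[W_i]_\zeta-g(X_i)\}\big|}{\sum_{X_i\in R\cap\mathcal S}\big[\{g(X_i)^2+s^2\}/\zeta+\eta\big]+\zeta\log n}. \tag{2}$$
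Here $R$ ranges over intersections of at most $2p$ open or closed half-spaces, and $\zeta$ over powers of two in $[n^{-2},n^2]$. The polynomial $q$ has degree at most $l$ and satisfies $|q(X_i)|\le1$ for the terms in the sum. The *ridge fit* with parameters $(\mathcal S,s,\eta)$ is any measurable $\hat g\in\mathcal G$ with $\mathcal D(\hat g)\le\inf_{\mathcal G}\mathcal D+1$.

Given an estimate $\hat f$ and a function $\psi$ of unit $L^2$ norm, let $S_i^{(1)}(\psi)$ and $S_i^{(2)}(\psi)$ be the averages of $Y_{ij}\psi(t_{ij})/\hat f(t_{ij})$ over two fixed disjoint sets of $\lfloor m/2\rfloor$ indices $j$. Let $\hat b_\psi$ be the ridge fit of $S_i^{(1)}(\psi)$ with parameters $(\mathbb R^p,1,0)$, and put $\tilde S_i^{(j)}(\psi)=S_i^{(j)}(\psi)-\hat b_\psi(X_i)$ for $j=1,2$.

Let $\gamma=\min(r-1,1)$ and $T=\lfloor1/(2\gamma)\rfloor+1$. Divide the subjects into $5+T$ folds of nearly equal size. Step $j$ below uses fold $j$.

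**Algorithm**

1. Let $\hat f$ be the projection density estimator from the $t_{i1}$, using piecewise polynomials of degree $l$ on $\lceil1/\bar h_n\rceil$ equal intervals, truncated to $[1/M,M]$.
2. Let $B_1,\dots,B_J$ be an orthonormal basis of the piecewise polynomials of degree $l$ on $\lceil e_n^{-1/r}\rceil$ equal intervals. Compute each $\hat b_{B_j}$.
3. Average $I(X_i\in\mathcal X_1)\tilde S_i^{(1)}(B_j)\tilde S_i^{(2)}(B_{j'})$ over $i$ and symmetrize. This gives the matrix of an operator $\hat\Gamma$ in that basis. Let $\tilde\phi_1,\dots,\tilde\phi_{K_n}$ be its leading unit eigenfunctions.
4. Compute each $\hat b_{\tilde\phi_k}$.
5. Let $\hat g_k(x)=\hat\rho_k(x'\hat\alpha_k)$ be the ridge fit of $W_{ik}=\tilde S_i^{(1)}(\tilde\phi_k)\tilde S_i^{(2)}(\tilde\phi_k)$ with parameters $(\mathcal X_1,1/m,\eta_n)$.

For a constant $A$, we select among the subjects of all folds by
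$$\hat{\mathcal O}=\{(i,k):X_i\in\mathcal X_0,\ \|\hat g_k\|_{X_i,h_n}>A\lambda_n\}. \tag{3}$$
The gain comes from two properties of $W_{ik}$. Errors in the mean and eigenfunctions enter its expectation only through their squares. Its standard deviation is at most of order $g_k(X_i)+1/m$, which is small where selection is difficult.

### 2.3 *Refinement of the index*

Suppose $d=p\ge2$, fix $k$, and let $w=(r_0/4)m^{-1/r}$. Among the points $x$ with $B(x,r_0)\subset\mathcal X_0$ and $\|\hat g_k\|_{x,w}\le2Mw^r$, let $\hat x$ maximize the oscillation of $\hat g_k$ on $B(x,w)$. Put $\hat F(u)=w^{-r}\hat g_k(\hat x+wu\hat\alpha_k)$. Starting from $a=\hat\alpha_k$, apply the following update once on each remaining fold.

Let the columns of $Q$ be an orthonormal basis of $a^\perp$, and put $u_i=a'(X_i-\hat x)/w$ and $z_i=Q'(X_i-\hat x)$. Keep the subjects with $|u_i|\le1$ and $\|z_i\|\le r_0/2$. Sort them by $u_i$ and form disjoint consecutive pairs. For the $j$th pair $(i,i')$, set
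$$y_j=(W_{ik}-W_{i'k})/w^r,\qquad D_j=\hat F'(u_i)z_i-\hat F'(u_{i'})z_{i'},$$
where $\hat F'$ is the derivative. With $H=\sum_jD_jD_j'$, compute
$$\hat\vartheta=wH^{-1}\sum_jD_jy_j,\qquad a^{\rm new}=(1-\|\hat\vartheta\|^2)^{1/2}a+Q\hat\vartheta. \tag{4}$$
If a step is undefined, $a$ is left unchanged. Call the final direction $\check\alpha_k$. Using the last round, define $\hat V=w^2H^{-1}(\sum_jD_jD_j'y_j^2)H^{-1}$.

## 3. Theoretical Properties

We impose the following conditions.

**(C1)** $\|X\|\le U$. On each $B(x,2r_0)$ with $x\in\mathcal X_0$, the law of $X$ has a density between $1/M$ and $M$ with respect to $d$-dimensional Lebesgue measure.

**(C2)** The norms $\|\rho_k\|_r$, $\sup_t\|\mu(t,\cdot)\|_r$ and $\|f\|_r$ are at most $M$, and $f\ge1/M$.

**(C3)** $\sigma^2\le M$, $\sup_tE\{Z^c(t)^4\mid X\}\le M$ and $E(\xi_k^4\mid X)\le Mg_k(X)^2$.

**(C4)** With $\bar\rho_k=E\{g_k(X)I(X\in\mathcal X_1)\}$ and $\bar\rho_{K_n+1}=0$,
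$$1+\sum_{k\le K_n}\bar\rho_k\|\phi_k\|_r\le\kappa_n\min_{k\le K_n}(\bar\rho_k-\bar\rho_{k+1}).$$

**(C5)** $m=o(\nu^{-(2r-1)/4})$ and $\eta_n=O(\lambda_n)$.

Condition (C1) is the usual trimming in single-index models. Condition (C2) requires no smoothness of the mean in time, and the indices need not be identifiable. Condition (C4) separates only the average variances, so the $g_k$ may cross. For bounded $\kappa_n$, (C5) holds if $m=o\{(n/\log n)^{\min(1/2,(2r-1)/4)}\}$. When $r\ge3/2$, this extends past the dense-design boundary $m\asymp n^{1/(2r)}$. For bounded $m$, $\kappa_n$ may grow like $(n/\log n)^{r^2/\{2(r+1)(2r+1)\}}$, so $K_n$ may be a small power of $n$.

**THEOREM 1 (Uniform convergence rate and oracle properties):** *Under (C1)–(C5), there are constants $C$ and $A_0$ such that, for any fixed $A\ge A_0$, the following hold with probability tending to one, uniformly over the model.*

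*(1) For all $k\le K_n$, $x\in\mathcal X_0$ and $h\in[h_n,\bar h_n]$,*
$$\|\hat g_k-g_k\|_{x,h}\le C\Big\{h^r+\Big(\|g_k\|_{x,h}+\frac1m\Big)\sqrt{\frac{\log n}{nh}}\Big\}. \tag{5}$$

*(2) $\{(i,k)\in\mathcal O:g_k(X_i)\ge4A\lambda_n\}\subset\hat{\mathcal O}\subset\mathcal O$.*

*(3) If $\min_{(i,k)\in\mathcal O}g_k(X_i)\ge4A\lambda_n$, then $\hat{\mathcal O}=\mathcal O$. The quasi-likelihood fit to the subjects in $\mathcal X_0$, with variances outside $\hat{\mathcal O}$ set to zero, then equals the oracle estimator of Zhang et al. (2023) for those subjects.*

Taking $h=\bar h_n$ gives $\max_k\sup_{\mathcal X_0}|\hat g_k-g_k|=O_p(\nu^{r/(2r+1)})$, which is polynomially smaller than $\delta_n$. More generally, for a level $\rho_*\in[0,1/2]$, put
$$h_*=\{(\rho_*+1/m)^2\nu\}^{1/(2r+1)}.$$
The error is then $O(h_*^r)$ wherever $\|g_k\|_{x,h_*}\le\rho_*+h_*^r$.

Part (2) needs no minimum signal. For the links $\rho_k(u)\propto u^2I(u<0)$ simulated by Zhang et al. (2023), it shows that the fraction of individuals in $\mathcal X_0$ with a wrong set of eigenfunctions is $O_p[\{\log n/(nm^2)\}^{1/5}]$.

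For inference on $\alpha_k$ we add two conditions.

**(C6)** There is an $x_0$ with $B(x_0,r_0)\subset\mathcal X_0$ such that, for one choice of the sign of $\alpha_k$, $g_k(x_0+u\alpha_k)$ is zero for $u\in[-r_0,0]$ and at least $u^r/M$ for $u\in[0,r_0]$.

**(C7)** $\sigma^2\ge1/M$, $E\epsilon^4\le M$, $\sup_tE\{Z^c(t)^8\mid X\}\le M$ and $E(\xi_k^8\mid X)\le Mg_k(X)^4$.

Those simulated links have the edge described in (C6), with $r=2$. Under (C6) with $d=p$, a slab of width $u$ on the positive side of the edge has probability at least of order $u$. The smallest positive $g_k(X_i)$ is therefore $O_p(n^{-r})$, and the earlier minimum signal assumption fails with probability tending to one.

**THEOREM 2 (Asymptotic normality of the index estimator):** *Assume (C1)–(C7), $d=p\ge2$, $\kappa_n=O(1)$, and $m\le n^\varsigma$ for some $\varsigma<r/(2r+1)$. Choose the sign of $\alpha_k$ so that $\hat\alpha_k'\alpha_k\ge0$. Then, with $Q$ from the last round,*
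$$\|\check\alpha_k-\alpha_k\|=O_p\{(nm^{1/r})^{-1/2}\},\qquad \hat V^{-1/2}Q'(\check\alpha_k-\alpha_k)\xrightarrow{d}N(0,I_{p-1}).$$

To show optimality, take $X$ uniform on $[-1,1]^p$, $\mathcal X_0=[-1/2,1/2]^p$ and $r_0=1/4$. Let $K_n=1$, $\phi_1=f=1$, $\mu=0$ and $\sigma=1$, with Gaussian errors and conditionally Gaussian scores. Let $\mathcal P$ consist of the laws of this form that satisfy (C1)–(C4), where $M$ and $\kappa_n$ are sufficiently large constants.

**THEOREM 3 (Lower bounds):** *Let $m=o(\nu^{-(2r-1)/4})$. There is a $c>0$ such that every procedure has the following limitations.*

*(1) For some law in $\mathcal P$, with probability at least $1/2-o(1)$, it either selects an individual in $\mathcal X_0$ with $g_1(X_i)=0$ or misses one with $g_1(X_i)\ge c\lambda_n$.*

*(2) For any $\rho_*\in[0,1/2]$ and some law in $\mathcal P$, with probability at least $1/2-o(1)$, its error in estimating $g_1(x)$ is at least $ch_*^r$ at some $x\in\mathcal X_0$ with $\|g_1\|_{x,h_*}\le\rho_*+h_*^r$.*

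*(3) If $p\ge2$ and $n$ is large, then for some law in $\mathcal P$ satisfying (C6) and (C7), its error in estimating $\pm\alpha_1$ is at least $c(nm^{1/r})^{-1/2}$ with probability at least $1/4$.*

In $\mathcal P$ the mean, eigenfunction and design are known. Thus, in the stated ranges, not knowing them costs only a constant factor.

## 4. Discussion

The difficulty of selecting an eigenfunction is governed by the noise in the region where its score variance is small. That noise decreases with $m$, which explains both the selection threshold and the faster index rate.

Several questions remain. First, the results do not cover individuals at the boundary of the covariate support, or $m$ and $K_n$ beyond the stated ranges. Second, the procedure uses known smoothness bounds and (2) is expensive to minimize; we have not studied it numerically. Third, we do not claim these properties for the penalized estimator of Zhang et al. (2023), and we do not improve their rates for $\mu$ and $\beta$. Finally, Theorem 2 attains the optimal rate but not necessarily the smallest variance.

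## References

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* **9,** 323–375.

Bourarach, N., Picard, F., Rivoirard, V., and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.

Cardot, H. (2007). Conditional functional principal components analysis. *Scandinavian Journal of Statistics* **34,** 317–335.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48,** 1148–1185.

Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *The Annals of Statistics* **29,** 1–65.

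Jiang, C.-R., Lila, E., Aston, J. A. D., and Wang, J.-L. (2022). Eigen-adjusted functional principal component analysis. arXiv:2204.05622.

Jiang, C.-R. and Wang, J.-L. (2010). Covariate adjusted functional principal components analysis for longitudinal data. *The Annals of Statistics* **38,** 1194–1226.

Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *The Annals of Statistics* **42,** 1–28.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics* **1738,** 85–277.

Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *The Annals of Statistics* **44,** 255–287.

Stone, C. J. (1985). Additive regression and other nonparametric models. *The Annals of Statistics* **13,** 689–705.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

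Yao, F., Müller, H.-G., and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* **100,** 577–590.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* **57,** 135–143.

Zhang, C., Lin, H., Liu, L., Liu, J., and Li, Y. (2023). Functional data analysis with covariate-dependent mean and covariance structures. *Biometrics* **79,** 2232–2245.

## Supporting Information

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on the fixed constants in the conditions. Condition (C5) gives $h_n^2/\nu\to\infty$ and $m\lambda_n=\sqrt{\nu/h_n}\to0$.

Suppose $G^{(l)}$ has a bounded $(r-l)$-Hölder constant. On an interval of length $O(h)$, each $G^{(j)}$ is within $Ch^{r-j}$ of the $j$th derivative of a Taylor polynomial of degree $l$. Let $I$ have length $h$, and let $4I$ be its concentric enlargement within the domain. Equivalence of norms on polynomials then gives
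$$\sup_{4I}|G^{(j)}|\le Ch^{-j}\big(\sup_I|G|+h^r\big),\qquad j\le l. \tag{S1}$$

### S1. A local bound for the ridge fit

**LEMMA 1:** *Assume (C1) and (C5). Let the pairs $(X_i,W_i)$ in a fold be i.i.d., and let $g\in\mathcal G$ and $1/n\le s\le1$. Suppose that, for $X_i\in\mathcal S$,*
$$|E(W_i\mid X_i)-g(X_i)|\le C\eta,\qquad E(W_i^2\mid X_i)\le C\{g(X_i)^2+s^2\}.$$
*Then, with probability at least $1-Cn^{-3}$, for all $h\in[h_n,\bar h_n]$ and all $x\in\mathcal X_1$ with $B(x,r_0)\subset\mathcal S$,*
$$\|\hat g-g\|_{x,h}\le C\{h^r+\eta+\tau(\|g\|_{x,h}+s)\},\qquad \tau=\sqrt{\nu/h}.$$

*Proof. Step 1: the criterion.* Condition on the covariates. Fix $R,q,\zeta$, and let $V=\sum_{X_i\in R\cap\mathcal S}E(W_i^2\mid X_i)$. Truncation changes the expectation of the sum in the numerator of (2) by at most $V/\zeta$. By Bernstein's inequality, with probability at least $1-2e^{-y}$, that sum deviates from its expectation by at most $\sqrt{2Vy}+2\zeta y\le V/\zeta+3\zeta y$.

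By Sauer's lemma, the sets $R$ determine at most $n^C$ subsets of the sample. On each subset, the polynomials form a space of bounded dimension, which we equip with the maximum norm. By Auerbach's lemma it has a basis of unit vectors in which every element of the unit ball has coefficients in $[-1,1]$. A union bound over subsets, basis elements and $\zeta$, with $y=C\log n$, gives $\mathcal D(g)\le C$. Hence also $\mathcal D(\hat g)\le C$.

Let $N_R$ be the number of sample points in $R$. Write $\langle\cdot,\cdot\rangle_R$ and $\|\cdot\|_R$ for the inner product and norm given by averaging over those points. Subtract the bounds for $g$ and $\hat g$, taking $\zeta$ within a factor of two of $\{\sum_R(g^2+\hat g^2+s^2)/\log n\}^{1/2}$. For $R\subset\mathcal S$ this yields
$$|\langle\hat g-g,q\rangle_R|\le C\sup_R|q|\,\Big\{\eta+(\|g\|_R+\|\hat g-g\|_R+s)\sqrt{\log n/N_R}\Big\}. \tag{S2}$$

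*Step 2: the design.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of bounded VC dimension, they give
$$|P_n(R)-P(R)|\le C[\nu\max\{P(R),P_n(R)\}]^{1/2}$$
for all $R$, with probability at least $1-n^{-3}$, where $P_n$ is the empirical law of the covariates.

Since $h^2/\nu\to\infty$, every $d$-dimensional parallelepiped $R\subset B(x,r_0)$ of volume at least $ch^2$ has $N_R\asymp n\operatorname{vol}(R)$. Let $|q|_R$ denote the root mean square of $q$ under the uniform law on $R$. For such $R$ and every polynomial $q$ of degree at most $l$,
$$\|q\|_R\asymp\sup_R|q|\asymp|q|_R. \tag{S3}$$
To see this, map $R$ affinely onto the unit cube. There the gradient of $q$ is at most $C\sup|q|$, so $|q|\ge\sup|q|/2$ on a subcube of fixed volume. That subcube contains a fixed fraction of the sample points in $R$.

The rest of the proof is deterministic. We repeatedly use $\tau\to0$ to absorb terms into the left side.

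*Step 3: coordinates.* For $y\in\mathbb R^d$ with $\|y\|\le r_0$, write $g(x+y)=G(u)$ and $\hat g(x+y)=\hat G(v)$. Here $u=a'y$ and $v=\hat a'y$ for unit vectors $a,\hat a\in\mathbb R^d$ at an angle $\theta\in[0,\pi/2]$. Normalizing the continuous part of an index does not increase the Hölder norm of its link. If that part is zero, any direction will do.

Choose orthonormal coordinates $(u,y_2,\dots,y_d)$ with $v=u\cos\theta+y_2\sin\theta$; when $d=1$, $\theta=0$. Put $c_0=r_0/\sqrt{p+3}$.

In each case below, $P(u)$ and $\hat P(v)$ are piecewise Taylor approximations of $G$ and $\hat G$ with error $O(h^r)$, and $D=\hat P-P$. On a parallelepiped of volume at least $ch$, (S2) and (S3) give
$$|\langle D,q\rangle_R|\le C\|q\|_R\{h^r+\eta+\tau(\|P\|_R+\|D\|_R+s)\}. \tag{S4}$$

*Step 4: the case $c_0\sin\theta<h$.* Let $R=\{|u|\le h,\ |y_j|\le c_0\text{ for }j\ge2\}$. This set contains $B(x,h)$, and $|v|\le2h$ on it. We may therefore take $P$ and $\hat P$ to be single polynomials. Apply (S4) with $q=D$, absorb $\tau\|D\|_R$, and use (S3). Since $\|P\|_R\le\|g\|_{x,h}+Ch^r$, the claim follows.

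*Step 5: the case $c_0\sin\theta\ge h$.* Let $\ell$ be the largest odd multiple of $h$ not exceeding $c_0\sin\theta$, and let
$$\Omega=\{|u|\le\ell,\ |v|\le\ell,\ |y_j|\le c_0\text{ for }j\ge3\}.$$
On $\Omega$ we have $|y_2|\le2c_0$, so $\Omega\subset B(x,r_0)$.

Partition $[-\ell,\ell]$ into intervals of length $2h$, and take $P$ and $\hat P$ polynomial on each. This partitions $\Omega$ into $u$-strips, and also into $v$-strips, each of volume of order $h$. The cells in which the strips intersect have a common volume, which is at least $ch^2$. By Step 2, $\|\cdot\|_R\asymp|\cdot|_R$ for cellwise polynomials on every union $R$ of cells.

Under the uniform law on $\Omega$, $u$ and $v$ are independent. Let $\bar P$ be the mean of $P$ under this law. Then $|D|_\Omega^2=|P-\bar P|_\Omega^2+|\hat P-\bar P|_\Omega^2$. As in Stone's (1985) treatment of additive models, we deduce
$$\|P-\bar P\|_\Omega+\|\hat P-\bar P\|_\Omega\le C\|D\|_\Omega. \tag{S5}$$

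Put $\Delta=h^r+\eta+\tau(|\bar P|+s)$. Apply (S4) on each $u$-strip with $q=P-\bar P$, and on each $v$-strip with $q=\hat P-\bar P$. Average with weights $N_R/N_\Omega$, and use the Cauchy–Schwarz inequality and (S5). This gives
$$\|D\|_\Omega^2=\langle D,\hat P-\bar P\rangle_\Omega-\langle D,P-\bar P\rangle_\Omega\le C\|D\|_\Omega(\Delta+\tau\|D\|_\Omega).$$
Thus both sides of (S5) are at most $C\Delta$.

Now let $R$ be the central $u$-strip, where $|u|\le h$, and let $q=P-\bar P$. The variable $v$ has the same uniform law on $R$ as on $\Omega$, so $\|\hat P-\bar P\|_R\le C\Delta$. By (S4),
$$\|q\|_R^2=\langle\hat P-\bar P,q\rangle_R-\langle D,q\rangle_R\le C\|q\|_R(\Delta+\tau\|q\|_R).$$
With (S3), this gives $\sup_{|u|\le h}|G(u)-\bar P|\le C\Delta$. The same argument on the central $v$-strip gives $\sup_{|v|\le h}|\hat G(v)-\bar P|\le C\Delta$.

Hence $\|\hat g-g\|_{x,h}\le C\Delta$ and $|\bar P|\le\|g\|_{x,h}+C\Delta$. Substituting the second bound into the definition of $\Delta$ completes the proof. ∎

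### S2. Proof of Theorem 1

Each step is conditional on the preceding folds. Let $\Delta_\rho=\min_k(\bar\rho_k-\bar\rho_{k+1})$. By (C4), $K_n\Delta_\rho\le\bar\rho_1\le\kappa_n\Delta_\rho$, so $1\le K_n\le\kappa_n\le n$. Lemma 1 is therefore used $O(n)$ times, and its exceptional events are negligible.

*Step 1: the time density.* In the local Legendre basis, Bernstein's inequality bounds every coefficient error by $C\sqrt\nu$, with probability tending to one. The basis functions are $O(\bar h_n^{-1/2})$, at most $l+1$ are nonzero at a point, and the bias is $O(\bar h_n^r)$. Hence $\omega=f/\hat f$ satisfies $\omega\le M^2$ and $\|\omega-1\|_\infty\le C\bar h_n^r\le Ce_n$.

*Step 2: the means.* Given $(X_i,Z_i)$, the variables $S_i^{(1)}(\psi)$ and $S_i^{(2)}(\psi)$ are independent, with mean $\langle Z_i,\omega\psi\rangle$ and variance
$$v_i(\psi)\le Cm^{-1}\int(Z_i^2+\sigma^2)\psi^2 .$$
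Jensen's inequality and (C3) give $E\{v_i(\psi)^2\mid X_i\}\le Cm^{-2}$ and $E(\|Z_i^c\|^4\mid X_i)\le M$.

The regression function $b_\psi(x)=\langle\mu(\cdot,x'\beta),\omega\psi\rangle$ belongs to $\mathcal G$. Lemma 1 with $h=\bar h_n$ gives, for every $\psi$ used in the Algorithm,
$$\sup_{\mathcal X_1}|d_\psi|\le C\bar h_n^r\le Ce_n,\qquad d_\psi=b_\psi-\hat b_\psi.$$
In later folds,
$$E\{\tilde S_i^{(1)}(\psi)\tilde S_i^{(2)}(\varphi)\mid X_i\}=\sum_jg_j(X_i)\langle\phi_j,\omega\psi\rangle\langle\phi_j,\omega\varphi\rangle+d_\psi(X_i)d_\varphi(X_i). \tag{S6}$$

*Step 3: the eigenfunctions.* Let $\Gamma=\sum_k\bar\rho_k\phi_k\otimes\phi_k$, and let $\Pi$ be the projection onto the span of the $B_j$. By (S6), $E\hat\Gamma$ differs from $\Pi\omega\Gamma\omega\Pi$ by at most $CJe_n^2\le Ce_n$ in operator norm. Also,
$$\|\omega\Gamma\omega-\Gamma\|\le Ce_n,\qquad \|\Pi\Gamma\Pi-\Gamma\|\le Ce_n\sum_k\bar\rho_k\|\phi_k\|_r .$$

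For $X_i\in\mathcal X_1$, Bessel's inequality gives
$$\sum_jE\{\tilde S_i^{(1)}(B_j)^2\mid X_i,Z_i\}\le C(1+\|Z_i^c\|^2)+\sum_jv_i(B_j).$$
Conditional independence of the two halves and Minkowski's inequality then give
$$E\|\hat\Gamma-E\hat\Gamma\|_{\rm HS}^2\le Cn^{-1}(1+J/m)^2\le Ce_n^2/\log n .$$
The last step uses $\nu\le e_n^2$ and $\nu/m^2\le e_n^{2+2/r}$.

Thus $\|\hat\Gamma-\Gamma\|\le C\kappa_ne_n\Delta_\rho=o(\Delta_\rho)$ with probability tending to one. By Weyl's inequality, the $k$th eigenvalue $\tilde\rho_k$ of $\hat\Gamma$ is at least $\Delta_\rho/2$ away from every eigenvalue of $\Gamma$ other than $\bar\rho_k$. Since $(\Gamma-\tilde\rho_k)\tilde\phi_k=(\Gamma-\hat\Gamma)\tilde\phi_k$, we obtain, after choosing signs,
$$\|\tilde\phi_k-\phi_k\|^2+\|\omega\tilde\phi_k-\phi_k\|^2\le C\eta_n,\qquad k\le K_n. \tag{S7}$$

*Step 4: the variances.* Put $c_k=\langle\phi_k,\omega\tilde\phi_k\rangle^2$. Because $\langle\phi_k,\tilde\phi_k\rangle=1-\|\tilde\phi_k-\phi_k\|^2/2$, we have $|c_k-1|\le C(\eta_n+\bar h_n^r)$. For $X_i\in\mathcal X_1$, (S6), (S7) and Bessel's inequality give
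$$|E(W_{ik}\mid X_i)-c_kg_k(X_i)|\le M\|\omega\tilde\phi_k-\phi_k\|^2+Ce_n^2\le C\eta_n. \tag{S8}$$

Given $(X_i,Z_i)$, each factor of $W_{ik}$ has mean
$$\chi_i=\xi_{ik}+\langle Z_i^c,\omega\tilde\phi_k-\phi_k\rangle+d_{\tilde\phi_k}(X_i).$$
Since $\eta_n\le C\lambda_n\le C/m$, (C3) implies
$$E(W_{ik}^2\mid X_i)=E[\{\chi_i^2+v_i(\tilde\phi_k)\}^2\mid X_i]\le C\{g_k(X_i)^2+m^{-2}\}.$$

Lemma 1 therefore applies with $g=c_kg_k$ at every $x\in\mathcal X_0$. For $h\in[h_n,\bar h_n]$ we have $\eta_n\le Ch^r$ and $\bar h_n^r\le\sqrt{\nu/h}$. So the terms $\eta_n$ and $|c_k-1|\|g_k\|_{x,h}$ are both absorbed into the right side of (5). This proves part (1).

*Step 5: selection.* Almost surely, for $X_i\in\mathcal X_0$,
$$g_k(X_i)=0\quad\Longrightarrow\quad\|g_k\|_{X_i,h_n}\le M\lambda_n. \tag{S9}$$
This is immediate if the continuous part of $\alpha_k$ is zero. Otherwise $X_i'\alpha_k$ has no atoms on the event $X_i\in\mathcal X_0$, so it avoids the countably many isolated zeros of $\rho_k$. At a nonisolated zero, Rolle's theorem shows that all derivatives up to order $l$ vanish. Taylor's theorem then gives (S9).

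At $h=h_n$, (5) gives $\|\hat g_k-g_k\|_{x,h_n}\le2C\lambda_n+\|g_k\|_{x,h_n}/2$. Take $A_0=2C+2M$. By (S9), no pair with zero variance is selected. If $g_k(X_i)\ge4A\lambda_n$, then $\|\hat g_k\|_{X_i,h_n}\ge(2A-2C)\lambda_n>A\lambda_n$. This proves part (2), and part (3) follows. ∎

### S3. Proof of Theorem 2

Work on the event of Section S2. Write $g=c_kg_k$, $\hat g=\hat g_k$, $\alpha=\alpha_k$ and $\hat\alpha=\hat\alpha_k$. Put $N=nw$ and $\varepsilon=h_n/w$. Then
$$N\ge c\sqrt n,\qquad w^r\asymp1/m,\qquad \varepsilon^{2r+1}\asymp\log n/N .$$
The assumptions on $m$ and $\kappa_n$ give $\eta_nm^{1-1/(2r)}=o(n^{-1/2})$, that is,
$$\eta_n/w^r=o(N^{-1/2}). \tag{S10}$$

*Step 1: the starting values.* Since $m\lambda_n\to0$, Lemma 1 at $h=h_n$ also holds with $\hat g$ in place of $g$ on its right side. Consequently $|\hat g(x)-g(x)|\le Cw^r\varepsilon^r$ at every $x\in\mathcal X_0$ for which either function is $O(w^r)$ on $B(x,h_n)$.

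By (C6) and Taylor's theorem, $g_k(x_0+u\alpha)\le M|u|^r$. Hence $x_0$ is eligible in the definition of $\hat x$, and $\hat g$ has oscillation at least $w^r/(2M)$ on $B(x_0,w)$. So, on $[-1,1]$, $\hat F$ is bounded by $2M$ and has oscillation at least $1/(2M)$. By (S1), $\|\hat F\|_r\le C$ on $[-4,4]$. The mean value theorem and Hölder continuity of $\hat F'$ now give an interval $I_0\subset[-1,1]$, of length at least $c$, on which $|\hat F'|\ge c$.

Let $F(u)=w^{-r}g(\hat x+wu\alpha)$ for $|u|\le r_0/w$. Write $\alpha=\hat\alpha\cos\theta+a_\perp\sin\theta$, with $a_\perp$ a unit vector orthogonal to $\hat\alpha$. Applying the preceding error bound at $\hat x+wu\hat\alpha+za_\perp\in\mathcal X_0$ gives
$$|\hat F(u)-F(u\cos\theta+z\sin\theta/w)|\le C\varepsilon^r,\qquad |u|\le3,\ |z|\le r_0/2. \tag{S11}$$

Take $u_1,u_2\in I_0$ at distance $\min\{|I_0|,r_0\sin\theta/(2w)\}$. For some admissible $z$, the arguments of $F$ in (S11) at $(u_1,z)$ and $(u_2,0)$ agree. Therefore $c|u_1-u_2|\le C\varepsilon^r$, which forces $\theta\le Cw\varepsilon^r$.

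Now (S11) with $z=0$ and (S1) give $\|F\|_r\le C$ on $[-4,4]$, and then $|\hat F-F|\le C\varepsilon^r$ on $[-3,3]$. Applying (S1) to $\hat F-F$ on intervals of length $\varepsilon$ yields $|\hat F'-F'|\le C\varepsilon^{r-1}$ on $[-3,3]$.

*Step 2: one update.* Suppose $\|a-\alpha\|\le Cw\varepsilon^r$, and put $\vartheta=Q'\alpha$. Retained subjects lie in $\mathcal X_0$ and satisfy $g(X_i)/w^r=F(a'\alpha\,u_i+\vartheta'z_i/w)$. The derivative $F'$ is $\gamma$-Hölder, so (S8) and the mean value theorem give
$$E(y_j\mid X)=D_j'\vartheta/w+O\big(|u_i-u_{i'}|+\varepsilon^\gamma\|\vartheta\|/w+\eta_n/w^r\big). \tag{S12}$$
Here $X$ denotes all covariates in the fold. Since the pairs are consecutive, $\sum_j|u_i-u_{i'}|\le2$.

With probability tending to one, the number of pairs is of order $N$, and at least $cN$ of them have $u_i\in I_0$. Given the retained set and the $u_i$, the $z_i$ are independent and bounded, with bounded densities. Their covariance matrices are therefore at least $cI_{p-1}$. The $D_j$ are then independent and bounded, and $E(D_jD_j')\succeq c\hat F'(u_i)^2I_{p-1}$. By Chebyshev's inequality, all eigenvalues of $H$ lie in $[cN,CN]$ with probability tending to one. Hence, by (S10) and (S12),
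$$\hat\vartheta-\vartheta=wH^{-1}\sum_jD_j\{y_j-E(y_j\mid X)\}+O_p(\varepsilon^\gamma\|\vartheta\|)+o_p(wN^{-1/2}). \tag{S13}$$

*Step 3: moments.* Condition (C4) gives $\|\phi_k\|_r\le\kappa_n\le C$. Thus
$$\|\tilde\phi_k\|_\infty\le\|\Pi\phi_k\|_\infty+C\sqrt J\,\|\tilde\phi_k-\phi_k\|\le C .$$
Given $(X_i,Z_i)$, each factor of $W_{ik}$ therefore has fourth moment at most $C\chi_i^4+Cm^{-2}\int(1+Z_i^4)$. By (C7),
$$E(W_{ik}^4\mid X_i)\le C\{g_k(X_i)^4+m^{-4}\}\le Cw^{4r}$$
for retained subjects.

A product of two independent variables with common variance $v$ has variance at least $v^2$. Since $v_i(\tilde\phi_k)\ge c\sigma^2/m$, we get $\operatorname{var}(W_{ik}\mid X_i)\ge cw^{2r}$. So, given $X$, the $y_j$ are independent, with variances at least $c$ and fourth moments at most $C$.

The leading term of (S13) thus has a conditional covariance $V$ whose eigenvalues are of order $w^2/N$. By Lyapunov's theorem, that term multiplied by $V^{-1/2}$ converges in law to $N(0,I_{p-1})$.

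*Step 4: iteration.* We have $\alpha=(1-\|\vartheta\|^2)^{1/2}a+Q\vartheta$. Therefore $Q'(a^{\rm new}-\alpha)=\hat\vartheta-\vartheta$, and
$$\|a^{\rm new}-\alpha\|=O_p(wN^{-1/2}+\varepsilon^\gamma\|a-\alpha\|).$$
As $N^{-1/2}=o(\varepsilon^r)$, the hypothesis of Step 2 persists with probability tending to one. In round $T$,
$$\varepsilon^\gamma\|\vartheta\|=O_p(w\varepsilon^{r+T\gamma}+\varepsilon^\gamma wN^{-1/2})=o_p(wN^{-1/2}),$$
because $T\gamma>1/2$ and $N\ge c\sqrt n$. Since $wN^{-1/2}\asymp(nm^{1/r})^{-1/2}$, this proves the rate, and the normal limit with $V$ in place of $\hat V$.

Finally, (S12) gives $\sum_j\{E(y_j\mid X)\}^2=o_p(N)$. Chebyshev's inequality then gives $\hat V=V+o_p(w^2/N)$, which completes the proof. ∎

### S4. Proof of Theorem 3

In $\mathcal P$, the covariates and the subject averages $\bar Y_i$ are sufficient, and $\bar Y_i\mid X_i\sim N\{0,g_1(X_i)+1/m\}$.

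*Parts (1) and (2).* Put $h=h_*$. Let $\Psi$ be smooth with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Choose $L\asymp1/h$ disjoint intervals $[u_j-h,u_j+h]\subset(-1/2,0)$. For a small constant $c_1$, define
$$g^{(0)}(x)=\rho_*+(x_1)_+^r,\qquad g^{(j)}(x)=g^{(0)}(x)+c_1h^r\Psi\{(x_1-u_j)/h\}.$$
The corresponding laws $P_0,\dots,P_L$ belong to $\mathcal P$.

With probability tending to one, each interval contains at most $2nh$ of the $X_{i1}$, and each middle half contains the first coordinate of a subject in $\mathcal X_0$. Condition on such covariates. Under $P_j$, the relative change in the variance of $\bar Y_i$ is at most
$$c_1h^r/(\rho_*+1/m)=c_1\sqrt{\nu/h}\to0 .$$
For small $t$, $1+\chi^2\{N(0,1+t),N(0,1)\}=(1-t^2)^{-1/2}\le e^{t^2}$. The likelihood ratios for different $j$ involve disjoint sets of subjects, so they are independent under $P_0$. Hence
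$$\chi^2\Big(L^{-1}\sum_{j\ge1}P_j,\ P_0\Big)\le L^{-1}\exp(2nh\,c_1^2\nu/h)=n^{2c_1^2}/L\to0,$$
provided $2c_1^2<1/(2r+1)$. Every test of $P_0$ against $\{P_j:j\ge1\}$ therefore errs with probability at least $1/2-o(1)$ under one of these laws.

For part (1), take $\rho_*=0$ and reject when a subject in $\mathcal X_0$ with $X_{i1}<0$ is selected. For part (2), reject when the estimate at some point $(u_j,0,\dots,0)$ is at least $\rho_*+c_1h^r/2$. In each case an error of the test implies the stated failure, with $c=c_1/2$.

*Part (3).* Take $\rho_1(u)=u_+^r$, and compare the index $(1,0,\dots,0)'$ with a unit vector at distance $\theta=c_1(nm^{1/r})^{-1/2}$ from it. Both laws satisfy (C7), and (C6) with $x_0=0$.

Put $w_0=m^{-1/r}$, so that $\theta=o(w_0)$. The derivative of $\log(u_+^r+w_0^r)$ is at most $C/(|u|+w_0)$. The two conditional log-variances of $\bar Y_i$ therefore differ by at most $C\theta/(|X_{i1}|+w_0)=o(1)$. The Kullback–Leibler divergence between the two samples is consequently at most
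$$Cn\theta^2\int_{-1}^1(|u|+w_0)^{-2}du\le Cn\theta^2/w_0=Cc_1^2 .$$
For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. Under one of the two laws, any estimator thus has error at least $\theta/2$ with probability at least $1/4$. ∎
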